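# Anchored Population Game Dynamics for Evolutionarily Stable Strategies of Arbitrary Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric payoff matrix, the asymptotically stable states of the infection and immunization dynamics of Rota Bulò, Bomze and Pelillo are the evolutionarily stable strategies (ESSs). Without symmetry this fails. We equip the dynamics with a second population, the anchor, and prove the equivalence for every payoff matrix: a state of the anchored dynamics is asymptotically stable if and only if both populations equal the same ESS. No nondegeneracy assumption is needed, no step size has to be tuned, and convergence near an ESS is geometric. An infection step still takes linear time. A renewal of the anchor takes linear time per strategy in its new support, which near an ESS contains only best replies to that ESS. For quasi-strict equilibria, the equivalence persists when the two populations must start at the same point.

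## 1 Introduction

Dominant sets describe a cluster through the pairwise affinities of its members [1]. When affinities are read as payoffs, clusters become ESSs of a game, and this reading also makes sense for asymmetric affinities [2]. One would then like a cheap dynamics that is stable at every ESS and nowhere else.

For symmetric payoffs, Rota Bulò, Bomze and Pelillo [3] provide one. Their infection and immunization dynamics (InImDyn) takes linear time per step, and their Theorem 4 states that its asymptotically stable states are the ESSs. The symmetric case is by now well understood. Convergence and finite support identification are treated in [4,5,6], and the dynamics coincides with the away-step Frank–Wolfe method [7], for which Rinaldi and Zeffiro [8] prove linear rates under a Kurdyka–Łojasiewicz inequality. These analyses rely on an objective function that improves at every step.

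An asymmetric game need not have such a function, and the known results mostly give one implication. Every ESS is asymptotically stable for the continuous-time replicator dynamics [9], but so are some other equilibria [10,11]. Regular ESSs are stable under several further dynamics [12]. Projection methods with small steps converge geometrically near solutions satisfying a second-order condition [13]. Frank–Wolfe iterations converge for monotone problems [14], at rate $O(1/t)$ under a coercivity assumption [15]. Converse statements are available in other forms: Cressman [16] characterizes ESSs by stability under a whole family of mixed-strategy dynamics, and Mazumdar, Jordan and Sastry [17] remove unwanted attractors in unconstrained zero-sum games under nondegeneracy assumptions. We know of no earlier single dynamics whose asymptotically stable states are exactly the ESSs of every matrix game.

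In this paper we construct such a dynamics, on pairs of populations. The first population follows InImDyn in a symmetric game, obtained by freezing the skew-symmetric part of the payoffs at the second population, the anchor. Once the first population is nearly immune, the anchor is renewed by a projection. We prove that, for an arbitrary payoff matrix, the asymptotically stable states are exactly the pairs $(p,p)$ with $p$ an ESS, and that they attract nearby trajectories geometrically. Degenerate ESSs on the boundary are included, and Theorem 4 of [3] is recovered for symmetric matrices. Some change to InImDyn is unavoidable, as a game with three strategies shows.

Like the theorem they extend, our results are local: we make no claim of convergence from arbitrary starting points. The last section considers runs in which both populations start at the same point, and proves the equivalence for them at quasi-strict equilibria.

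## 2 Basics of Evolutionary Stability

Let $O=\{1,\dots,n\}$, $n\ge2$, be the set of pure strategies, and let $A$ be any real $n\times n$ payoff matrix. Write
$$A=S+K,\qquad S=\tfrac12(A+A^\top),\qquad K=\tfrac12(A-A^\top),$$
and fix $L>0$ with $|a_{ij}|\le L$ for all $i,j$. We use $\|\cdot\|$ for the $\ell^1$ norm and $\|\cdot\|_2$ for the Euclidean norm. Thus $|v^\top Av'|\le L\|v\|\|v'\|$, and likewise for $S$ and $K$.

Populations are points of the standard simplex $\Delta$, whose vertices are $e^1,\dots,e^n$. The support of $x$ is $\sigma(x)$, and $\Delta_F=\{x\in\Delta:\sigma(x)\subseteq F\}$. As in [3], $\pi(y|x)=y^\top Ax$ and $\pi(x)=\pi(x|x)$. To *condition* $x$ on $F$ means to delete its entries outside $F$ and renormalize. This moves $x$ by twice the deleted mass.

A population $p$ is a *Nash strategy* if $\lambda_i:=\pi(p)-(Ap)_i\ge0$ for all $i$. Its set of pure best replies is $J=\{i:\lambda_i=0\}\supseteq\sigma(p)$, and $p$ is *quasi-strict* if $J=\sigma(p)$. A Nash strategy is an *ESS* if $\pi(y-p|y)<0$ for every $y\in\Delta_J\setminus\{p\}$.

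For $y\in\Delta_J$ we have $\pi(y-p|y)=(y-p)^\top S(y-p)$. The cone generated by $\Delta_J-p$ is polyhedral, hence closed. By compactness, an ESS therefore admits $\mu\in(0,L]$ with
$$(y-p)^\top S(y-p)\le-\mu\|y-p\|^2\qquad\text{for all }y\in\Delta_J.\tag{1}$$
We also use the classical local superiority of an ESS [9]:
$$\pi(p-y|y)\ge0\qquad\text{for all }y\in\Delta\text{ sufficiently close to }p.\tag{2}$$

A state of a dynamics is *asymptotically stable* if it is Lyapunov stable and attracts every trajectory that starts close enough to it.

## 3 Infection and Immunization without Symmetry

We describe the pure-strategy step of [3] for a population $x$ and a general payoff vector $g$. Put $r_i=g_i-x^\top g$, call $i$ *admissible* if $r_i>0$ or $x_i>0$, and let
$$\rho=\max\{|r_i|:i\text{ admissible}\}.$$
(The maximum printed in [3] runs over all indices. An extinct inferior strategy must be left out, since suppressing it does not move $x$.)

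If $\rho=0$, the step leaves $x$ unchanged. Otherwise choose an admissible $i$ with $|r_i|=\rho$, breaking ties by any rule, and set
$$(d,\bar\gamma)=\begin{cases}(e^i-x,\ 1)&\text{if }r_i>0,\\ (x-e^i,\ x_i/(1-x_i))&\text{if }r_i<0.\end{cases}$$
Then $d^\top g=\rho$, and the *infection step* is
$$x^+=x+\gamma d,\qquad \gamma=\begin{cases}\min\{\bar\gamma,\ \rho/|d^\top Sd|\}&\text{if }d^\top Sd<0,\\ \bar\gamma&\text{otherwise.}\end{cases}\tag{3}$$
A step with $r_i<0$ and $\gamma=\bar\gamma$ is a *drop step*. It conditions $x$ on $O\setminus\{i\}$.

InImDyn is the iteration (3) with $g=Ax$. Its stability theorem does not extend to asymmetric payoffs.

**Proposition 1.** *For*
$$A=\begin{pmatrix}-1&-9&9\\9&-1&-9\\-9&9&-1\end{pmatrix},$$
*the barycenter $p$ is an ESS, but every InImDyn trajectory starting at an interior point $x\ne p$ reaches the boundary of $\Delta$.*

*Proof.* The vector $Ap$ is constant and $S$ is minus the identity, so $p$ is an ESS. Let $u=x-p$ and $b=Au$. The entries of $b$ sum to zero, and $\|b\|_2^2=244\|u\|_2^2$. At an interior point all indices are admissible and $r_i-r_j=b_i-b_j$. Hence
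$$2\rho\ge\max_ib_i-\min_ib_i\ge\|b\|_2/\sqrt3\ge9\|u\|_2 .$$
A step with $\gamma=\bar\gamma$ ends on the boundary. Any other step has Euclidean length $\rho/\|d\|_2\ge\rho/\sqrt2>3\|u\|_2$, so it at least doubles the distance from $p$. This cannot continue forever. ∎

## 4 A Class of Anchored Dynamics

A state is now a pair $(x,z)\in\Delta\times\Delta$, and $z$ is called the *anchor*. From here on, infection steps use the payoff vector
$$g=Sx+Kz,$$
and we write $r_i(x,z)$ and $\rho(x,z)$ for the resulting quantities. They are the InImDyn steps of the symmetric matrix $S+(Kz)\mathbf 1^\top+\mathbf 1(Kz)^\top$. For $x=z$, the vector $g$ is the true payoff vector $Ax$.

The role of the average payoff passes to the advantage of $x$ over $z$ in their even mixture,
$$\Phi(x,z)=\pi\Big(x-z\,\Big|\,\frac{x+z}2\Big)=\frac{\pi(x)-\pi(z)}2+x^\top Kz ,$$
whose gradient in $x$ is $g$. We measure how far the anchor is from being Nash by
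$$\nu(z)=\max_i\big|\min\{z_i,-r_i(z,z)\}\big| ,$$
a max-norm version of the stopping criterion in [3]. The function $\nu$ is Lipschitz on $\Delta$ and vanishes exactly at the Nash strategies.

Fix any $\theta\in(0,1)$. The *anchored dynamics* is
$$(x,z)\longmapsto\begin{cases}(x^+,z)&\text{if }\rho(x,z)\ge\theta\nu(z)\quad\text{(infection)},\\ (z^+,z^+)&\text{if }\rho(x,z)<\theta\nu(z)\quad\text{(renewal)}.\end{cases}\tag{4}$$
To define $z^+$, let $m=(x+z)/2$ and
$$I=\Big\{i:(Am)_i\ge\max_j(Am)_j-\sqrt{\nu(z)}\Big\},\qquad \mathcal C=\{y\in\Delta_I:\pi(y-m|m)\ge0\}.\tag{5}$$
Then $z^+$ is the Euclidean projection of $z$ onto $\mathcal C$. This closed convex set is nonempty, because it contains the best replies to $m$.

A *round* is a maximal run of infection steps together with the renewal that closes it, if there is one. Every round after the first starts with $x=z$.

The ingredients of (4) have precedents. Solving a nonsymmetric problem through its symmetric part is the idea of Concus and Golub [18]. Projecting onto the feasible set cut by a separating half-space is the device of Solodov and Svaiter [19]. The square-root threshold follows Facchinei, Fischer and Kanzow [20]. The next proposition collects standard estimates for away-step methods (cf. [6,21]).

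**Proposition 2.** *Let $\rho=\rho(x,z)$.*

- (a) *An infection step increases $\Phi$ by at least $\rho\|x^+-x\|/4$. Unless it is a drop step, it increases $\Phi$ by at least $\rho^2/(8L)$.*
- (b) *Among $k$ consecutive infection steps starting from $x$, at least $(k-|\sigma(x)|)/2$ are not drop steps.*
- (c) *If $\sum_iv_i=0$ and $v_i\ge0$ for all $i\notin\sigma(x)$, then $v^\top g\le\rho\|v\|$.*

*Proof.* (a) We may assume $\rho>0$. By (3), the increase is $\gamma\rho+\frac12\gamma^2d^\top Sd\ge\gamma\rho/2$. Since $\|d\|\le2$, we have $\|x^+-x\|\le2\gamma$ and $\gamma\ge\min\{\bar\gamma,\rho/(4L)\}$. Also $|g_i|\le2L$, so $\rho\le4L$. Hence $\gamma\ge\rho/(4L)$ unless the step is a drop step.

(b) A drop step removes one index from the support, and any other step adds at most one.

(c) We have $v^\top g=\sum_iv_ir_i$. Always $r_i\le\rho$. If $v_i<0$, then $i\in\sigma(x)$, so $-r_i\le\rho$ as well. ∎

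The rule in (4) makes each round that starts at $x=z$ gain an amount proportional to $\nu(z)^2$, in every game.

**Proposition 3.** *For all states,*
$$\rho(x,z)\ge\nu(z)-(1+3L)\|x-z\|.\tag{6}$$
*If $z$ is Nash, it is never renewed. Otherwise it is renewed after finitely many steps, and if the round started at $(z,z)$, then at the renewal*
$$\Phi(x,z)\ge\frac{\theta(1-\theta)}{4(1+3L)}\,\nu(z)^2.\tag{7}$$
*The state $(z,z)$ is fixed if and only if $z$ is Nash.*

*Proof.* By the definition of admissibility, $|\min\{x_i,-r_i(x,z)\}|\le\rho(x,z)$ for every $i$. Moreover,
$$r_i(x,z)-r_i(z,z)=(z-x)^\top Az+(e^i-x)^\top S(x-z)$$
has modulus at most $3L\|x-z\|$. This gives (6).

If $\nu(z)=0$, the renewal condition never holds. If $\nu(z)>0$, every infection step has $\rho\ge\theta\nu(z)$. As $\Phi$ is bounded, Proposition 2(a,b) shows that the round is finite.

For a round starting at $(z,z)$, summing Proposition 2(a) gives $\Phi(x,z)\ge\theta\nu(z)\|x-z\|/4$. At the renewal, (6) gives $(1+3L)\|x-z\|\ge(1-\theta)\nu(z)$, and (7) follows.

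Finally, $\rho(z,z)=0$ if $z$ is Nash. Otherwise $\rho(z,z)\ge\nu(z)>0$, and an infection step moves the first population. ∎

## 5 Stable States and Their Characterization

Given a Nash strategy $p$, write $u=x-p$ and $w=z-p$. Then
$$g=Ap+Su+Kw,\qquad h(x,z):=\Phi(x,z)-\Phi(p,z)=-\lambda^\top u+\tfrac12u^\top Su+u^\top Kw .\tag{8}$$
Here $\lambda^\top u=-u^\top Ap\ge0$, with equality when $x\in\Delta_J$.

We first describe single steps near an ESS. Part (a) below adapts the identification argument of [6]. Part (b) is an error bound of the type in [22], which we prove directly to control its constant.

**Proposition 4.** *Let $p$ be an ESS. There are $\varepsilon_0>0$ and $M_0>0$ such that the following hold on $U=\{(x,z):\|u\|,\|w\|\le\varepsilon_0\}$.*

- (a) *If $x\notin\Delta_J$, the next step is a drop step that removes an index outside $J$. If $x\in\Delta_J$, an infection step keeps it in $\Delta_J$.*
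- (b) *$\|w\|\le M_0\nu(z)$. If $z\in\Delta_J$, then $\|w\|\le M_J\nu(z)$ with $M_J=(1+2L|J|)/\mu$.*
- (c) *If $x\in\Delta_J$, then $\mu\|u\|\le\rho(x,z)+L\|w\|$.*
- (d) *At a renewal, $I=J$ and $\|z^+-p\|_2^2\le\|z-p\|_2^2-\|z^+-z\|_2^2$.*

*Proof.* Let $\lambda_*=\min_{i\notin J}\lambda_i$, or $\lambda_*=1$ if $J=O$. Since $r_i(p,p)=-\lambda_i$ and $\nu(p)=0$, we can choose $\varepsilon_0<1$ so that on $U$
$$|r_i(x,z)+\lambda_i|\le\frac{\lambda_*}4\ \ (i\in O),\qquad \nu(z)\le\frac{\lambda_*}2,\qquad \frac{x_i}{1-x_i}\le\frac{\lambda_*}{8L}\ \ (i\notin J).$$

(a) If $x\notin\Delta_J$, then $\rho\ge3\lambda_*/4>\nu(z)$, so an infection step is taken. Its index lies outside $J$ and has $r_i<0$. Since $\bar\gamma\le\lambda_*/(8L)\le\rho/(4L)$, it is a drop step. If $x\in\Delta_J$, no index outside $J$ is admissible.

(b) First let $z$ be any point of $\Delta_J$, and abbreviate $r_i=r_i(z,z)$ and $\nu=\nu(z)$. For $i\in J$ we have $r_i=(e^i-z)^\top Aw$, so $|r_i|\le2L\|w\|$. By (1),
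$$\mu\|w\|^2\le-w^\top Aw=-w^\top Az=-\sum_{i\in J}w_ir_i .$$
If $-r_i\le z_i$, then $|r_i|\le\nu$, so $-w_ir_i\le\nu|w_i|$. Otherwise $-r_i>0$ and $w_i\le z_i\le\nu$, so $-w_ir_i\le2L\nu\|w\|$. Summing gives $\|w\|\le M_J\nu$.

Now let $\|w\|\le\varepsilon_0$. For $i\notin J$ we have $-r_i(z,z)>\nu(z)$, which forces $z_i\le\nu(z)$. Conditioning $z$ on $J$ therefore yields a point $\bar z$ with $\|\bar z-z\|\le2n\nu(z)$. Thus $\|w\|\le2n\nu(z)+M_J\nu(\bar z)$, and the Lipschitz continuity of $\nu$ provides $M_0$.

(c) Proposition 2(c) with $v=-u$, together with (1) and (8), gives
$$\rho\|u\|\ge-u^\top Su-u^\top Kw\ge\mu\|u\|^2-L\|u\|\|w\| .$$

(d) At a renewal, $x\in\Delta_J$ by (a), and $\rho<\nu:=\nu(z)$. By (b) and (c), $\|m-p\|\le M_1\nu$ with $M_1=\max\{M_0,(1+LM_0)/\mu\}$. Hence $\max_j(Am)_j-(Am)_i$ differs from $\lambda_i$ by at most $2LM_1\nu$.

Decrease $\varepsilon_0$, keeping $M_0$ fixed, so that $2LM_1\nu\le\sqrt\nu<\lambda_*/2$ on $U$ and (2) applies to $m$. Then $I=J$ by (5), and $p\in\mathcal C$ by (2). The stated inequality is the usual one for the projection onto a closed convex set containing $p$. ∎

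Let $D_t=\|x^{(t)}-p\|+\|z^{(t)}-p\|$, where $t$ counts both kinds of step.

**Theorem 1.** *Let $A$ be arbitrary, $\theta\in(0,1)$, and $p$ an ESS. There are $C>0$ and $q\in(0,1)$ such that every trajectory of (4) starting sufficiently close to $(p,p)$ satisfies*
$$D_t\le Cq^tD_0\quad(t\ge0),\qquad x^{(t)}\in\Delta_J\quad(t\ge n).$$
*After the first renewal, the anchor also lies in $\Delta_J$. Each later round with anchor $z\ne p$ has at most $N$ steps and ends with $\|z^+-p\|_2\le q_0\|z-p\|_2$, where $N$ and $q_0<1$ depend only on $\theta$, $L$, $\mu$ and $|J|$.*

*Proof.* Each estimate below bounds a state by a constant multiple of $D_0$, assuming only that the earlier states lie in $U$. For small $D_0$, the trajectory therefore stays in $U$ by induction.

*Decay within a round.* For $x\in\Delta_J$, put
$$E=\|u\|^2+\|w\|^2,\qquad H=\Big(\frac{L^2}\mu+\frac\mu4\Big)\|w\|^2-h(x,z).$$
From (1), (8) and $L\|u\|\|w\|\le\frac\mu4\|u\|^2+\frac{L^2}\mu\|w\|^2$ we obtain
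$$\frac\mu4E\le H\le BE,\qquad B=\frac{L^2}\mu+\frac\mu4+L .$$
Let $M=M_J$ if $z\in\Delta_J$, and $M=M_0$ otherwise. At an infection step $\rho\ge\theta\nu(z)$, so Proposition 4(b,c) gives
$$\|w\|\le\frac M\theta\rho,\qquad\|u\|\le\frac{1+LM/\theta}\mu\,\rho .$$
Thus $H$ is at most a constant times $\rho^2$. By Proposition 2(a), infection steps never increase $H$. Those that are not drop steps multiply it by at most some $\beta\in(0,1)$ that depends only on $\theta,L,\mu,M$. By Proposition 2(b), the values of $E$ before and after $k$ consecutive infection steps in $\Delta_J$ satisfy
$$E_k\le\frac{4B}\mu\,\beta^{\max\{0,\,(k-|J|)/2\}}\,E_0 .\tag{9}$$

*The first round.* By Proposition 4(a), fewer than $n$ initial drop steps bring $x$ into $\Delta_J$. They move it by at most $2\sum_{i\notin J}x_i^{(0)}\le\|x^{(0)}-p\|$. Then (9) applies, so $D_t\le C_1q_1^tD_0$ throughout the first round, with $C_1$ and $q_1<1$ independent of the trajectory. If this round never ends, the proof is complete. If the renewal is applied at time $t_1$, Proposition 4(d) gives $z^+\in\Delta_J$ and $\|z^+-p\|_2\le D_{t_1}$.

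*Later rounds.* Such a round starts at $(z,z)$ with $z\in\Delta_J$. If $z=p$, the state is fixed. Otherwise $E_0=2\|w\|^2$ and $E_k\ge\|w\|^2>0$, so (9) with $M=M_J$ bounds the length of the round by a number $N$ of the stated kind. It also gives $\|u\|\le R\|w\|$ throughout the round, where $R=\sqrt{8B/\mu}\ge1$.

At the renewal, (7) and Proposition 4(b) give
$$\Phi(x,z)\ge c\|w\|^2,\qquad c=\frac{\theta(1-\theta)}{4(1+3L)M_J^2}.$$
We have $\pi(m-z|m)=\Phi(x,z)/2$ and $\pi(z^+-m|m)\ge0$. Since $z$ and $z^+$ lie in $\Delta_J$, we also have $(z^+-z)^\top Ap=0$. Therefore
$$\frac c2\|w\|^2\le(z^+-z)^\top Am=(z^+-z)^\top A(m-p)\le LR\,\|z^+-z\|\,\|w\| .$$
As $z^+-z$ is supported in $J$, it follows that $\|z^+-z\|_2\ge c\|w\|_2/(2LR\sqrt{|J|})$. Proposition 4(d) now yields the contraction, with
$$q_0^2=1-\frac{c^2}{4L^2R^2|J|}.$$
Consequently $D_t\le C_2q_0^{(t-t_1)/N}D_{t_1}$ for $t>t_1$ and a constant $C_2$. The theorem follows with $q=\max\{q_1,q_0^{1/N}\}$. ∎

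We can now prove the main result.

**Theorem 2.** *For every payoff matrix and every $\theta\in(0,1)$, a state $(x,z)$ is asymptotically stable for (4) if and only if $x=z$ and this strategy is an ESS.*

*Proof.* Sufficiency is Theorem 1. For necessity there are three cases to exclude.

Suppose $x\ne z$, and start at $(x,z')$ with $z'\ne z$ arbitrarily close to $z$. If $z'$ is Nash, the anchor stays at $z'$, and the trajectory does not converge to $(x,z)$. If not, a renewal eventually makes the two populations equal, which puts the state at distance at least $\|x-z\|$ from $(x,z)$. So $(x,z)$ is not asymptotically stable.

If $x=z=p$ and $p$ is not Nash, the state is not fixed, and hence not Lyapunov stable.

Finally, let $p$ be Nash but not an ESS. Choose $y\in\Delta_J\setminus\{p\}$ with $(y-p)^\top S(y-p)\ge0$. For $\varepsilon\in(0,1]$, start at $(x_\varepsilon,p)$, where $x_\varepsilon=p+\varepsilon(y-p)$. The anchor stays at $p$, and $\Phi(x_\varepsilon,p)\ge0$ by (8). If $\rho(x_\varepsilon,p)=0$, the state is fixed. Otherwise $\Phi$ is positive after one step and never decreases, whereas $\Phi(p,p)=0$. In neither case does the trajectory converge to $(p,p)$. ∎

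Suppose that $A$ is symmetric and $p$ is Nash. Then $K=0$, and the trajectory from $(x,p)$ has no renewals, so its first component is exactly the InImDyn trajectory from $x$. Theorem 1 and the last case of the preceding proof thus contain Theorem 4 of [3].

It remains to bound the cost of a step. We count arithmetic operations and assume constant-time access to the entries of $A$.

**Theorem 3.** *Given $Sx$, $Kx$, $Sz$ and $Kz$, an infection step takes $O(n)$ time, and a renewal takes $O(n\,|\sigma(z^+)|)$ time, including the update of these vectors. Both use $O(n)$ space. In the setting of Theorem 1, after the first renewal, multiplying the distance from $p$ by at most $\varepsilon\le1/2$ takes $O(n\log(1/\varepsilon))$ time, with a constant that depends only on $\theta$, $L$, $\mu$ and $|J|$.*

*Proof.* The given vectors determine $g$, $\rho$, $\nu(z)$, $Am$ and $I$ in linear time. For an infection step, $d^\top Sd=s_{ii}-2(Sx)_i+x^\top Sx$. As in [3], $Sx^+$ and $Kx^+$ are combinations of $Sx$ and $Kx$ with the $i$th columns of $S$ and $K$.

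For a renewal we use the theorem of Megiddo and Tamir [23]: a separable convex quadratic program with nonnegativity constraints and a fixed number of linear equations can be solved in linear time. First project $z$ onto $\Delta_I$. If the result lies in $\mathcal C$, it is $z^+$. Otherwise the inequality defining $\mathcal C$ is tight at $z^+$, and we solve the problem with two equations. Then $Sz^+$ and $Kz^+$ are accumulated with one $O(n)$ column operation per index in $\sigma(z^+)$.

The last assertion follows from Theorem 1, because $\sigma(z^+)\subseteq J$. ∎

## 6 From Two Starting Points to One

To reject a Nash strategy that is not an ESS, the proof of Theorem 2 placed the anchor exactly at that strategy. We conclude with two situations in which this is unnecessary. The first arises whenever the ESS inequality is strictly violated.

**Proposition 5.** *Let $p$ be Nash, and suppose $\pi(y-p|y)>0$ for some $y\in\Delta_J$. There is a relatively open set $W\subseteq\Delta\times\Delta$, with $(p,p)$ in its closure, such that every trajectory starting in $W$ has $\sigma(p)\not\subseteq\sigma(x^{(t)})$ for some $t$.*

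*Proof.* Let $W=\{(x,z):h(x,z)>L\|w\|+\nu(z)\}$. By (8), it contains $(p+\varepsilon(y-p),p)$ for all $\varepsilon\in(0,1]$. At a state of $W$ with $\sigma(p)\subseteq\sigma(x)$, Proposition 2(c) applies to $v=u$ and gives
$$\rho\|u\|\ge u^\top g=2h+\lambda^\top u-u^\top Kw\ge2h-L\|u\|\|w\| .$$
Since $0<\|u\|\le2$, we get $\rho\ge h-L\|w\|>\nu(z)$. The next step is therefore an infection step. It keeps $z$ and increases $h$, so the state stays in $W$.

If $\sigma(p)\subseteq\sigma(x^{(t)})$ held forever, $\rho$ would be bounded away from zero. Proposition 2(a,b) would then make $\Phi$ unbounded, which is impossible. ∎

In practice one would choose a single starting point and set $x^{(0)}=z^{(0)}$. Call $p$ *stable from common starts* if $(p,p)$ satisfies the definition of asymptotic stability for such trajectories.

**Theorem 4.** *For every payoff matrix and every $\theta\in(0,1)$, a quasi-strict Nash strategy is stable from common starts if and only if it is an ESS.*

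*Proof.* Sufficiency is Theorem 1. Let $p$ be quasi-strict and not an ESS, and let $T$ be the space of vectors supported in $J$ whose entries sum to zero. Some nonzero $v\in T$ has $v^\top Sv\ge0$.

Regard $A$, $S$ and $K$ as linear maps from $T$ to its dual $T^*$. The vectors $e^i-p$, $i\in J$, span $T$, so
$$|b|_*=\max_{i\in J}|(e^i-p)^\top b|$$
is a norm on $T^*$. For $u\in T$ we have $u=\sum_iu_i(e^i-p)$, and hence $|u^\top b|\le\|u\|\,|b|_*$.

Choose $\varepsilon_1\in(0,1)$ with $\theta(1+\varepsilon_1)\le1-\varepsilon_1$. By quasi-strictness, we can take it so small that the admissible indices are exactly those of $J$ whenever $x,z\in\Delta_J$ and $\|u\|,\|w\|\le\varepsilon_1$. At these states, $r_i=(e^i-p-u)^\top(Su+Kw)$ for $i\in J$. Therefore
$$(1-\varepsilon_1)\,|Su+Kw|_*\le\rho(x,z)\le(1+\varepsilon_1)\,|Su+Kw|_* .\tag{10}$$

If $A:T\to T^*$ has a kernel vector $w\ne0$, then (10) and (6) show that $p+\varepsilon w$ is Nash for small $\varepsilon$. These points give fixed common starts arbitrarily close to $p$, and we are done.

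Assume now that $A$ is invertible. We claim that some $w\in T\setminus\{0\}$ satisfies
$$|Su+Kw|_*\ge|Aw|_*\quad\text{for all }u\in T\text{ with }\ u^\top Su+2u^\top Kw\ge w^\top Sw .\tag{11}$$

Suppose first that $S$ has a kernel vector $d\ne0$. Let $b_0$ maximize $d^\top b$ over $|b|_*\le1$, and put $w=A^{-1}b_0$. For every $u\in T$,
$$d^\top(Su+Kw)=d^\top Aw=d^\top b_0>0 .$$
The choice of $b_0$ then gives $|Su+Kw|_*\ge1=|Aw|_*$.

Suppose next that $S$ is invertible. It is not negative definite on $T$, so it has a positive direction. Let $v_0$ minimize $|Sv|_*$ over the nonempty closed set $\{v\in T:v^\top Sv\ge1\}$, and put $w=A^{-1}Sv_0$. Given $u\in T$, set $v=u+S^{-1}Kw$, so that $u=w$ corresponds to $v=v_0$. Then
$$Sv=Su+Kw,\qquad v^\top Sv-v_0^\top Sv_0=u^\top Su+2u^\top Kw-w^\top Sw .$$
The condition in (11) thus implies $v^\top Sv\ge1$, and hence $|Sv|_*\ge|Sv_0|_*=|Aw|_*$. This proves the claim.

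Property (11) is preserved when $w$ is multiplied by a positive number. We may therefore take $z=p+w\in\Delta_J$ arbitrarily close to $p$, and start at $(z,z)$. During the first round $\Phi(x,z)\ge0$, which for $x\in\Delta_J$ is the condition in (11), by (8). As long as $\|u\|\le\varepsilon_1$, the population stays in $\Delta_J$, and (10), (11) and (6) give
$$\rho(x,z)\ge(1-\varepsilon_1)|Aw|_*\ge\theta\rho(z,z)\ge\theta\nu(z).$$
So no renewal occurs during that time. On the other hand, $\rho(z,z)>0$ by (10), so $z$ is not Nash and the round is finite by Proposition 3. The population must therefore leave the ball of radius $\varepsilon_1$ about $p$. As $\varepsilon_1$ does not depend on the starting point, Lyapunov stability fails. ∎

For equilibria that are not quasi-strict, we claim the equivalence only in the form of Theorem 2, where the two populations may be perturbed independently.
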